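# Limits of Bias Correction for the Largest Eigenvalue of High-Dimension, Low-Sample-Size Data, with an Application to Pooled Studies

Claude

*Autonomous unpublished manuscript*

**Abstract:** The noise-reduction estimator of a dominant eigenvalue is asymptotically unbiased when the squared norm of the noise concentrates. The bias corrected cross-data-matrix estimator is asymptotically unbiased without concentration when the first score is normal. We show that no estimator has both properties. Let the dimension grow with the sample size $n\ge4$ fixed. Suppose that the largest eigenvalue dominates the others in sum of squares, and that the standardized scores have fourth moments at most $M$, where $M\ge3$. Every estimator then has worst-case asymptotic relative bias at least $1/T_{\lfloor n/2\rfloor-1}\{(M+7)/(M-1)\}$, where $T_d$ is the Chebyshev polynomial. This is the exact minimax value for two-point first scores. For arbitrary scores, the minimax bias is $\exp\{-(2+o(1))n/\sqrt M\}$ when $M$ and $n/\sqrt M$ subsequently grow. We also find the exponent under a bound $V$ on the relative mean squared error, provided that it diverges and $\log V\gg\log n+n/M$. Under the same conditions, this exponent gives the minimax error for estimating the total of the largest eigenvalues of many small studies.

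## 1 Introduction

High-dimension, low-sample-size (HDLSS) asymptotics let the dimension $p$ grow with the sample size $n$ held fixed (Hall et al., 2005). Two standard eigenvalue estimators for such data are the noise-reduction (NR) estimator of Yata and Aoshima (2012) and the cross-data-matrix (CDM) estimator of Yata and Aoshima (2010). Ishii et al. (2014) compared them for fixed $n$ and corrected the bias of the CDM estimator for a normal first score. We ask how far the bias can be corrected when the law of that score is unknown.

Let $x_1,\dots,x_n$, $n\ge4$, be i.i.d. $p$-vectors with unknown mean $\mu$ and covariance matrix $\Sigma$. Write $x_j=\mu+\sum_s\lambda_s^{1/2}z_{sj}h_s$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the positive eigenvalues and the $h_s$ are orthonormal eigenvectors. The scores $z_{sj}$ are uncorrelated, with mean zero and variance one. Put $z_1=(z_{11},\dots,z_{1n})$. The conditions of Ishii et al. (2014) are that, as $p\to\infty$,

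$$\text{(A-i)}\quad \frac{\sum_{s\ge2}\lambda_s^2}{\lambda_1^2}\to0,\qquad\qquad \text{(A-ii)}\quad\frac{\operatorname{Var}(\sum_{s\ge2}\lambda_sz_{s1}^2)}{\lambda_1^2}\to0.$$

Under both conditions, the NR estimator divided by $\lambda_1$ is asymptotically the sample variance of $z_1$, whose mean is one. Under (A-i) alone, the CDM estimator divided by $\lambda_1$ is asymptotically the product of the standard deviations of two halves of $z_1$. The mean of this product depends on the score law. Both approximations hold in mean square, because eigenvalues and singular values are Lipschitz functions of a matrix.

For $M\ge3$, let $\mathcal P_M$ be the class of sequences of populations, indexed by $p$, that satisfy (A-i) and $E(z_{sj}^4)\le M$ for all $s$. For an estimator $\check\lambda$, put

$$\operatorname{Bias}(\check\lambda)=\sup_{\mathcal P_M}\limsup_{p\to\infty}\Big|\frac{E\check\lambda}{\lambda_1}-1\Big|,\qquad \operatorname{MSE}(\check\lambda)=\sup_{\mathcal P_M}\limsup_{p\to\infty}E\Big(\frac{\check\lambda}{\lambda_1}-1\Big)^2.$$

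An undefined mean counts as infinite bias. No invariance is imposed on $\check\lambda$. We study

$$b_n(M,V)=\inf\{\operatorname{Bias}(\check\lambda):\operatorname{MSE}(\check\lambda)\le V\},\qquad1\le V\le\infty.$$

Any limit in $n$, $M$ or $V$ is therefore taken after $p\to\infty$.

Ishii et al. (2016) developed the NR theory further, and Nakayama (2026) gave high-probability bounds for both methods for sub-Gaussian data. Koltchinskii (2022) studied bias reduction for smooth functionals of a covariance operator. Gurdogan and Shkolnik (2026) studied HDLSS limits on recovering eigenvector alignment. We know of no earlier positive lower bound for $b_n(M,\infty)$.

Several of our tools are borrowed. That an expectation is a polynomial in the population law goes back to Halmos (1946). Chebyshev approximation was used for support size estimation by Wu and Yang (2019). The three-lines theorem and the duality between approximation and moment matching were used for related problems by Polyanskiy et al. (2017) and Polyanskiy and Wu (2019). Recovering a factor from off-diagonal products is classical in factor analysis; see Anderson and Rubin (1956), and Fortin et al. (2023) for short panels.

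In Section 2, we bound $b_n(M,V)$ from both sides. In Section 3, we apply the results to pooled studies. In Section 4, we compare the optimal bias with that of the corrected CDM estimator. Proofs are in the Appendix.

## 2 Minimax Asymptotic Bias

Put $N=n-2$. Define $t_0\in(0,1/2)$ and $\alpha,\beta>0$ by

$$t_0(1-t_0)=\frac1{M+3},\qquad\cosh\alpha=\frac1{1-2t_0},\qquad\cosh\beta=\frac{1+t_0}{1-t_0}.$$

A two-point law with masses $t$ and $1-t$ has kurtosis $1/\{t(1-t)\}-3$. This is at most $M$ exactly when $t\in[t_0,1-t_0]$. Note that $t_0\le1/M$. Both $\alpha$ and $\beta$ have exact order $M^{-1/2}$, and both are asymptotic to $2/\sqrt M$ as $M\to\infty$.

For $x\ge0$, let $I(x)=\sup_{s\ge0}(xs-\log\cosh s)$. Thus

$$I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\qquad(0\le x\le1),$$

and $I(x)=\infty$ for $x>1$. Put $J(y)=I^{-1}(\min\{y,\log2\})$. The function $J$ is concave and nondecreasing, and $\min(1,\sqrt y)\le J(y)\le\min(1,\sqrt{2y})$.

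### 2.1 Lower Bounds

**Theorem 2.1.** *Let $n\ge4$ and $M\ge3$. Then*

$$b_n(M,\infty)\ \ge\ b^*_n(M):=1\Big/T_{\lfloor n/2\rfloor-1}\Big(\frac{M+7}{M-1}\Big).\tag{2.1}$$

*For $1\le V<\infty$, the number $\ell=-\log b_n(M,V)$ satisfies*

$$\ell\le N\alpha\,J\Big(\frac{\ell+w}N\Big),\qquad w=\tfrac12\log V+2\log n+\frac nM.\tag{2.2}$$

**Corollary 2.1.** *Let $n\ge4$ and $M\ge3$. Suppose that $E\check\lambda=O(\lambda_1)$ along every sequence in $\mathcal P_M$ with a normal first score. Then the worst-case asymptotic relative bias of $\check\lambda$ is at least $b_n^*(M)$ even over the sequences in $\mathcal P_M$ that satisfy (A-ii).*

**Remark 2.1.** In particular, no estimator is asymptotically unbiased wherever either the NR estimator or the corrected CDM estimator is. The reason is that one observation from a second cluster looks the same as one observation with unusually large noise. The populations that carry the bias are mixtures of two normal laws.

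### 2.2 Upper Bounds

Let $\hat Y$ be the vector of cross products

$$(x_i-x_j)^T(x_k-x_l),\qquad i,j,k,l\text{ distinct}.$$

Our estimators have the form $H(\hat Y)$. Here $H$ is continuous, positively homogeneous of degree one, and independent of $p$.

**Theorem 2.2.** *Let $M\ge3$.*

*(i) For $n\ge4$, the minimax asymptotic bias over the sequences in $\mathcal P_M$ with two-point first scores equals $b^*_n(M)$.*

*(ii) Let $n\ge5$, let $d\in\{1,\dots,n-4\}$, and put $u=d\beta$. Then*

$$b_n(M,V)\le\frac{3(1+u)^3}{\cosh u-1}\quad\text{whenever}\quad V\ge Mn^6\exp\Big\{2NI\Big(\frac{d+2}N\Big)\Big\}.$$

*(iii) For $n\ge5$ and $V\ge3M$, we have $b_n(M,V)\le2\exp\{-(n-4)t_0/2\}$.*

### 2.3 The Trade-off between Bias and Variance

Put

$$L(V)=\frac{2n}{\sqrt M}\,J\Big(\frac{\log V}{2n}\Big).$$

**Theorem 2.3.** *Let $n\ge5$ and $M\ge3$.*

*(i) There are absolute constants $c,K>0$ such that, for $M^2n^{12}\le V\le\infty$,*

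$$c\Gamma-K\le-\log b_n(M,V)\le K\Gamma,\qquad \Gamma=\min\Big\{\frac n{\sqrt M},\ \frac nM+\sqrt{\frac{n\log V}M}\Big\}.$$

*(ii) Suppose that $M\to\infty$ and $\log V/(\log n+n/M)\to\infty$, with $V=\infty$ allowed. Then $b_n(M,V)\to0$ if and only if $L(V)\to\infty$. In that case,*

$$b_n(M,V)=\exp\{-(1+o(1))L(V)\}.$$

*(iii) Fix $M$, take $V=\infty$, and restrict $\mathcal P_M$ to symmetric first scores. The $n$-th root of the minimax bias converges to $(\sqrt M-1)/(\sqrt M+1)$ as $n\to\infty$.*

**Remark 2.2.** With no variance constraint, the minimax bias tends to zero exactly when $n^2/M\to\infty$. With $V=(nM)^{12}$, the condition becomes $n\log n/M\to\infty$. The exponent $L(V)$ is asymptotic to $2\sqrt{n\log V/M}$ when $\log V=o(n)$. It reaches its maximum $2n/\sqrt M$ at $V=4^n$.

**Remark 2.3.** For fixed $M$ and unrestricted scores, we do not determine the exact exponential rate. Our bounds place the limit points of $-n^{-1}\log b_n(M,\infty)$ in $[\beta,\alpha]$.

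## 3 Application

Bias matters when small studies are combined, since averaging removes only variance. We now show that the bounds of Section 2 govern every method of combining studies, including nonlinear ones.

Consider finitely many independent studies. Each has $n$ observations and its own sequence of populations in $\mathcal P_M$, with largest eigenvalue $\lambda_{1(i)}$. The target is $\theta=\sum_i\lambda_{1(i)}$, or equivalently the average. We call $\theta^2/\sum_i\lambda_{1(i)}^2$ the effective number of studies.

Let $e_n(M,R)$ be the infimum of those $e$ for which some estimator $\check\theta$, based on all the data, satisfies

$$\limsup_{p\to\infty}P(|\check\theta/\theta-1|>e)\le\tfrac14$$

for every collection whose effective number is at least $R$ for all large $p$.

**Theorem 3.1.** *(i) For $n\ge4$, $M\ge3$ and every $R\ge1$, we have $e_n(M,R)\ge b_n^*(M)$.*

*(ii) If $M\to\infty$, $\log R/(\log n+n/M)\to\infty$ and $L(R)\to\infty$, then*

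$$e_n(M,R)=\exp\{-(1+o(1))L(R)\}.$$

Thus, without (A-ii), no number of studies of a fixed size gives a uniformly consistent estimator.

**Remark 3.1.** The lower bounds in Theorems 2.1 and 3.1 also hold when $\lambda_1$ is replaced by the first contribution ratio $\lambda_1/\operatorname{tr}(\Sigma)$. Indeed, the populations in their proofs all have $\operatorname{tr}(\Sigma)=p^{1/3}\{1+o(1)\}$, uniformly.

## 4 Numerical Comparison

Take $n=10$, as in the simulations of Ishii et al. (2014). For a two-point first score with $v=t(1-t)$, a binomial calculation gives the limiting relative mean of their corrected CDM estimator as

$$\frac{32}{9\pi}\,v\,\{\sqrt5(1-3v)+\sqrt{30}\,v\}^2 .$$

Table 1 compares its worst-case bias with the optimum from Theorem 2.2(i).

**Table 1.** Worst-case asymptotic relative bias for two-point first scores, $n=10$.

| $M$ | 3 | 9 | 25 | 97 |
|---|---|---|---|---|
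| Corrected CDM estimator | 0.222 | 0.571 | 0.806 | 0.944 |
| Best possible, $b^*_{10}(M)$ | 0.0002 | 0.010 | 0.083 | 0.380 |

The table compares bias only. The optimal estimator can have a large variance.

## A Appendix

Write $P_{k,n}(t)=\binom nkt^k(1-t)^{n-k}$, $v=t(1-t)$ and $\mathcal I=[t_0,1-t_0]$. The coefficients of a polynomial in the basis $(P_{k,n})_k$ are its Bernstein coefficients of order $n$.

Let $t_k^*$ be the point of $\mathcal I$ nearest to $k/n$. By unimodality of the binomial law, $P_{k,n}(k/n)\ge1/(n+1)$, and $P_{k,n}(t_0)\ge(1-t_0)^n$ for $k\le nt_0$. Hence

$$P_{k,n}(t_k^*)\ge e^{-2n/M}/(n+1).\tag{A.1}$$

### A.1 Lower Bounds

For $1\le W\le\infty$, let $a(W)$ be the minimum of $\max_{\mathcal I}|1-f/v|$ over the polynomials

$$f=\sum_{k=2}^{n-2}c_kP_{k,n},\qquad|c_k|\le W.$$

**Lemma A.1.** *We have $a(\infty)=b^*_n(M)$, and a minimizer can be chosen with $c_k=c_{n-k}$. For finite $W$, the number $\ell=-\log a(W)$ satisfies $\ell\le N\alpha J(\{\ell+\log(2nW)\}/N)$.*

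*Proof.* Averaging $f(t)$ and $f(1-t)$ does not increase the error. For symmetric $f$, the functions $r=1-f/v$ are exactly the polynomials in $v$ of degree at most $\lfloor n/2\rfloor-1$ that equal one at $v=0$. Since $v$ ranges over $[1/(M+3),1/4]$, Chebyshev's extremal property gives the first claim.

For the second claim, take a minimizer and put $w=\log(2nW)$. For $2\le k\le n-2$, we have $\binom nk/\binom N{k-1}\le n$. The Bernstein coefficients of $r$ of order $N$ are therefore bounded by $1+nW\le e^w$. Thus, for complex $t$,

$$|r(t)|\le e^w(|t|+|1-t|)^N.$$

Substitute $1-2t=(1-2t_0)\cosh\zeta$, and let $m(s)$ be the maximum of $\log|r|$ on $\operatorname{Re}\zeta=s$. On that line, $|t|+|1-t|\le\cosh s$. Hence $m(s)\le w+N\log\cosh s$.

The three-lines theorem shows that $m$ is convex. Also, $m(0)=-\ell$ and $m(\alpha)\ge\log|r(0)|=0$. For $s\ge\alpha$, it follows that

$$\ell s/\alpha-N\log\cosh s\le\ell+w.$$

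This inequality is trivial for $0\le s\le\alpha$. Taking the supremum over $s$ gives $NI\{\ell/(N\alpha)\}\le\ell+w$. ∎

We next construct two families of populations. Let $\tau=p^{-2/3}$ and $\varepsilon=p^{-1/12}$. Choose $a_0,a_1$ in the span of the coordinate vectors $e_1,e_2$, with $\|a_0\|=\|a_1\|=p$ and $\|a_1-a_0\|=1$. Write

$$a_1-a_0=-a_0/(2p^2)+\gamma e,$$

where $e\perp a_0$ is a unit vector and $0<\gamma\le1$. Take independent variables $\xi\sim\text{Bernoulli}(t)$, $\zeta\sim N(0,1)$, $g\sim N(0,I_p)$ and $\omega$. The first three coordinates of $\omega$ are zero, and the others are independent signs divided by $\sqrt{p-3}$. For an orthogonal matrix $O$, consider

$$\begin{aligned}\text{(a)}\quad x&=O\{a_\xi+\sqrt\varepsilon\,\zeta e_3+\sqrt\tau g\},&&t\in\mathcal I,\\ \text{(b)}\quad x&=O\{a_0+\xi(-a_0/(2p^2)+\gamma\omega)+\sqrt\varepsilon\,\zeta e_3+\sqrt\tau g\},&&t\in[1/3,2/3].\end{aligned}$$

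For large $p$, family (a) has $\lambda_1=v+\tau$ and satisfies (A-i) and (A-ii). Family (b) has $\lambda_1=\varepsilon+\tau$ and a normal first score. Its other eigenvalues are $O(\tau)$, so it satisfies (A-i), because $p\tau^2/\varepsilon^2\to0$.

In both families, every score is normal or is the sum of a normal variable and an independent variable of kurtosis at most $M$. Its kurtosis is then at most $M$. So every sequence of choices of $(O,t)$ belongs to $\mathcal P_M$. By selecting a nearly worst pair for each $p$, we see that bounds along all sequences hold uniformly in $(O,t)$.

Let $\mathsf A_k$ and $\mathsf B_k$ be the laws of the sample in (a) and (b) when $O$ is Haar distributed, given that exactly $k$ of the $n$ variables $\xi$ equal one.

**Lemma A.2.** *We have $\mathsf A_0=\mathsf A_n=\mathsf B_0$ and $\mathsf A_1=\mathsf A_{n-1}=\mathsf B_1$.*

*Proof.* A reflection exchanges $a_0$ and $a_1$ and fixes $e_3$, so $\mathsf A_k=\mathsf A_{n-k}$. The families coincide when $k=0$. When $k=1$, only one copy of $\omega$ enters the sample. Given its value, choose an orthogonal $U_\omega$ that fixes $a_0$ and $e_3$ and sends $e$ to $\omega$. The sample in (b) with matrix $O$ has the law of the sample in (a) with matrix $OU_\omega$. Haar invariance completes the proof. ∎

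*Proofs of Theorem 2.1 and Corollary 2.1.* Suppose that $E\check\lambda=O(\lambda_1)$ on (b), and that the worst-case asymptotic relative bias on (a) is $b<\infty$. Let $c_k(O)$ and $c_k'(O)$ be the conditional means of $\check\lambda$ given $k$ in the two families. The unconditional means are $\sum_kc_k(O)P_{k,n}(t)$ and $\sum_kc'_k(O)P_{k,n}(t)$.

All norms on polynomials of degree at most $n$ are equivalent. Hence $c_k(O)$ is bounded and $c'_k(O)\to0$, uniformly in $O$. Average over $O$ and pass to a subsequence along which the averages of $c_k(O)$ converge to numbers $c_k$. The proof of Lemma A.2 writes $c_1'(O)$ as a finite average of the $c_1(OU_\omega)$, and it gives

$$c_0=c_1=c_{n-1}=c_n=0.$$

Moreover, $f=\sum_kc_kP_{k,n}$ satisfies $|f-v|\le bv$ on $\mathcal I$. Thus $b\ge a(\infty)$, which proves (2.1) and the corollary.

If $\operatorname{MSE}(\check\lambda)\le V$, Jensen's inequality also gives

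$$\sum_kc_k^2P_{k,n}(t)\le v^2(1+\sqrt V)^2\le V/4\qquad(t\in\mathcal I).$$

By (A.1), $|c_k|\le W:=\frac12\sqrt{(n+1)V}\,e^{n/M}$. So $b\ge a(W)$, and $\log(2nW)$ is at most the $w$ of (2.2). By concavity of $J$, the nonnegative solutions of (2.2) form an interval containing zero. Lemma A.1 now proves (2.2). ∎

### A.2 Upper Bounds

For $z\in\mathbb R^n$, let $Y(z)$ have entries $(z_i-z_j)(z_k-z_l)$, with $i,j,k,l$ distinct. In such expressions, subscripts denote coordinates of $z$.

Let $Z=(z_{11},\dots,z_{1n})$ be the vector of first scores. The observations are independent and the scores are uncorrelated. Each entry of $\hat Y/\lambda_1-Y(Z)$ therefore has second moment $4\sum_{s\ge2}\lambda_s^2/\lambda_1^2$.

If $H$ is continuous and positively homogeneous of degree one, then for every $\epsilon>0$ there is $K_\epsilon$ such that $|H(y')-H(y)|\le\epsilon\|y\|+K_\epsilon\|y'-y\|$. Thus (A-i) implies

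$$E\{H(\hat Y)/\lambda_1-H(Y(Z))\}^2\to0.\tag{A.2}$$

Let $\mathcal T$ be the set of vectors with at least $n-2$ equal coordinates, and let $\mathbf 1=(1,\dots,1)$.

**Lemma A.3.** *Let $n\ge5$. Suppose that $\Psi$ is continuous, vanishes on $\mathcal T$, and satisfies $\Psi(az+a'\mathbf 1)=a^2\Psi(z)$ for real $a,a'$. For each $\epsilon>0$, there is a continuous, positively homogeneous $H$ with*

$$|H(Y(z))-\Psi(z)|\le\epsilon\|z-\bar z\mathbf 1\|^2\quad\text{for all }z.$$

*Proof.* We work with centered vectors. We first show that

$$z\notin\mathcal T,\quad Y(z^{(m)})\to Y(z)\quad\Longrightarrow\quad z^{(m)}\to z\text{ up to signs}.\tag{A.3}$$

Label the coordinates of $z$ in increasing order. Consider the following cycle of pairs:

- for $n=5$, the pairs $\{1,3\},\{2,4\},\{3,5\},\{1,4\},\{2,5\}$;
- for $n\ge6$, the pairs $\{1,n-2\},\{2,n-1\},\{3,n\}$.

Each pair has a nonzero difference, since $z\notin\mathcal T$. Consecutive pairs are disjoint, so the products of consecutive differences are entries of $Y$. The cycle is odd. An alternating product of these entries and their reciprocals therefore gives the square of the first difference.

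Once its sign is chosen, division gives the other differences in the cycle. Every pair of indices is disjoint from some pair in the cycle, so division gives all remaining differences. These operations are continuous near $Y(z)$, which proves (A.3).

Put $\Psi_\epsilon=\operatorname{sgn}(\Psi)(|\Psi|-\epsilon\|z\|^2)_+$. Its support meets $\mathcal T$ only at zero. By compactness, $\|z\|^2\le K\|Y(z)\|$ on that support. On the closure of the range of $Y$, define $H(y)=\Psi_\epsilon(z)$ if $y=Y(z)$ with $z\notin\mathcal T$, and $H(y)=0$ otherwise. This is well defined by (A.3).

We claim that $Y(z^{(m)})\to y$ implies $\Psi_\epsilon(z^{(m)})\to H(y)$. In the first case, this follows from (A.3). In the second, a subsequence with $|\Psi_\epsilon(z^{(m)})|$ bounded away from zero would be bounded. It would have a limit point outside $\mathcal T$ with image $y$, which is impossible.

Hence $H$ is continuous on the closure and $H\circ Y=\Psi_\epsilon$. Extend it over the unit sphere by Tietze's theorem, and then by homogeneity. ∎

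**Lemma A.4.** *For every $t'<t_0$, there is $h>0$ such that every standardized law with fourth moment at most $M$ gives mass at most $1-t'$ to each interval of length at most $h$. For symmetric laws, $t_0$ can be replaced by $1/M$.*

*Proof.* These classes of laws are weakly compact, so it suffices to bound their atoms. Suppose that there is an atom of mass $1-t>1/2$ at $a$. The first two moments and the Cauchy–Schwarz inequality give $a^2\le t/(1-t)$. The fourth moment is at least

$$(1-t)a^4+\{1-(1-t)a^2\}^2/t.$$

This expression decreases in $a^2\in[0,1]$, so it is at least $1/\{t(1-t)\}-3$. Thus $t\ge t_0$. For a symmetric law, $a=0$ and $t\ge1/M$. ∎

**Lemma A.5.** *Let $n\ge5$, and let $Q=\sum_kq_kP_{k,N}$ satisfy*

$$Q(0)=1,\quad Q'(0)=Q(1)=Q'(1)=0,\quad|Q(t)|\le b(1-t)\ \text{ on }[t_0,1].$$

*For a partition of $N$ points into cells $C$, put $G=1-\sum_Cq_{k(C)}$, where $k(C)$ counts the points outside $C$. If $|G|\le G_0$ for all partitions, then $b_n(M,V)\le b$ whenever $\sqrt V>1+G_0\sqrt M$.*

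*Proof.* The endpoint conditions give $q_0=q_1=1$ and $q_{N-1}=q_N=0$. So empty cells contribute nothing, and $G=0$ if one cell contains at least $N-1$ points.

Fix $\eta>0$. Partition the coordinates $z_3,\dots,z_n$ by a grid of mesh $\eta|z_1-z_2|$, and let $\bar G$ be the average of $G$ over a uniform shift of the grid. Put

$$\Psi(z)=\tfrac12(z_1-z_2)^2\,\bar G,$$

with $\Psi=0$ when $z_1=z_2$. This function is continuous by dominated convergence, and it has the invariance required in Lemma A.3. If $z\in\mathcal T$ and $z_1\ne z_2$, at least $N-1$ of the other coordinates coincide. Hence $\Psi$ vanishes on $\mathcal T$.

Now take $z=Z$ and condition on its first two coordinates and on the shift. If the cells have probabilities $\pi_C$, the conditional mean of $G$ is $1-\sum_CQ(1-\pi_C)$. When the mesh is at most the $h$ of Lemma A.4, this mean differs from one by at most

$$b':=\sup_{t'\le t<1}|Q(t)|/(1-t).$$

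The event that the mesh exceeds $h$ contributes at most a constant times $(1+G_0)M\eta^2/h^2$ to $|E\Psi(Z)-1|$. Also,

$$E\Psi(Z)^2\le G_0^2(M+3)/2\le G_0^2M.$$

Choose $t'$ close to $t_0$, then $\eta$ small, and then $\epsilon$ small in Lemma A.3. The result follows from (A.2). ∎

**Lemma A.6.** *If $Q$ has degree at most $D\le N$ and $|Q|\le S$ on $[0,1]$, then its Bernstein coefficients of order $N$ satisfy $|q_k|\le(N+1)Se^{NI(D/N)}$.*

*Proof.* The cases $k=0,N$ are immediate. The Bernstein–Walsh inequality states that $|Q(t)|\le Se^{Ds}$ for complex $t$, where $s\ge0$ and $\cosh s=|t|+|1-t|$. Taking $t=y/(1+y)$ gives

$$\Big|\sum_kq_k\binom Nky^k\Big|=|1+y|^N|Q(t)|\le(1+|y|)^NSe^{NI(D/N)}.$$

Apply Cauchy's estimate on $|y|=k/(N-k)$ and use $P_{k,N}(k/N)\ge1/(N+1)$. ∎

*Proof of Theorem 2.2.* (i) For the lower bound, repeat the proof of (2.1) with $\tau=0$ and with $\zeta$ a random sign. Both families then have two-point first scores.

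For the upper bound, take the symmetric minimizer $f=\sum_kc_kP_{k,n}$ of Lemma A.1. Suppose that $z$ takes two values at distance $\Delta$, with multiplicities $k$ and $n-k$. If $\min(k,n-k)\le1$, then $Y(z)=0$ and $c_k=0$. Otherwise, the nonzero entries of $Y(z)$ determine the partition and $\Delta^2$.

We can therefore set $H(Y(z))=c_k\Delta^2$ on these finitely many rays and extend $H$ continuously and homogeneously. A standardized score has $\Delta^2v=1$, so $EH(Y(Z))=f/v$. Now apply (A.2).

(ii) We may assume that the claimed bound is below one, since otherwise the zero estimator suffices. Put $x(t)=(1+t_0-2t)/(1-t_0)$, so that $T_d(x(0))=\cosh u$. Define

$$C(t)=\frac{T_d(x(t))}{\cosh u},\qquad U(t)=\frac{t_0}{t_0-t}\cdot\frac{T_d(x(t))-1}{\cosh u-1},$$

$$Q(t)=(1-t)^2\{C(t)+\kappa tU(t)\},\qquad\kappa=2-C'(0)=2+\frac{d\tanh u}{\sqrt{t_0}}.$$

Then $Q$ has degree at most $d+2$ and satisfies the endpoint conditions of Lemma A.5. Put $y=d\sqrt{t_0}\le u$. Since $t_0\le1/3$, we have $\kappa t_0\le1+y$.

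On $[-1,1]$, we have $|T_d(x)-1|\le\min\{2,d^2(1-x)\}$. Writing $t=(t-t_0)+t_0$, we obtain

$$t|U(t)|\le\frac{t_0(2+3y^2)}{\cosh u-1}\qquad(t_0\le t\le1).$$

Hence $|Q(t)|\le3(1+u)^3(1-t)/(\cosh u-1)$ on $[t_0,1]$.

On $[0,t_0]$, both $C$ and $U$ lie in $[0,1]$, because $T_d$ is increasing and convex on $[1,\infty)$. Thus $|Q|\le2+y\le n$ on $[0,1]$. By Lemma A.6, we may take

$$G_0=1+N(N+1)n\,e^{NI((d+2)/N)}.$$

The assumed bound on $V$ gives $\sqrt V>1+G_0\sqrt M$, so Lemma A.5 applies.

(iii) Take $Q=P_{0,N}+P_{1,N}$. Then $G\in\{0,1\}$, and

$$Q(t)/(1-t)=(1-t)^{N-2}\{1+(N-1)t\}\le2e^{-(N-2)t/2}.$$

Since $\sqrt{3M}>1+\sqrt M$, Lemma A.5 applies again. ∎

### A.3 Proofs of Theorems 2.3 and 3.1

*Proof of Theorem 2.3.* Let $\ell=-\log b_n(M,V)$. Since $(M+7)/(M-1)=\cosh2\alpha$, inequality (2.1) gives $\ell\le N\alpha$. For finite $V$, inequality (2.2) gives $\ell^2\le2N\alpha^2(\ell+w)$. Hence

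$$\ell\le2N\alpha^2+\sqrt{2N\alpha^2w}.\tag{A.4}$$

These bounds prove $\ell\le K\Gamma$ in (i). Under the assumptions of (ii), we have $w\sim\frac12\log V$, and (A.4) gives $\ell=o(\log V)$. By (2.2) and the concavity of $J$,

$$\ell\le\{1+o(1)\}L(V).\tag{A.5}$$

For $V=\infty$, this follows directly from $\ell\le N\alpha$.

In the other direction, use Theorem 2.2(ii) with

$$d=\Big\lfloor NJ\Big(\frac{\log\{V/(Mn^6)\}}{2N}\Big)\Big\rfloor-2,$$

and use $\ell\ge0$ if $d<1$. Under the assumptions of (i), this gives

$$\ell\ge c\min\{n,\sqrt{n\log V}\}/\sqrt M-K.$$

Theorem 2.2(iii) gives $\ell\ge cn/M-K$. Together these prove (i), after adjusting the constants.

Suppose that $L(V)\to\infty$ in (ii). Then $M\le n^2$ eventually, so $\log(Mn^6)=o(\log V)$. The same choice of $d$ gives $d\beta\sim L(V)$. With (A.5), this proves (ii).

For (iii), the proof of Theorem 2.2(ii) holds with $t_0$ replaced by $1/M$, by Lemma A.4. Taking $d=n-4$ gives the upper bound.

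For the lower bound, replace $a_\xi$ in (a) by $\xi\sigma e_1$, where $\sigma$ is an independent sign, and let $t\in[1/M,1]$. In (b), put $a_0=0$ and $\gamma=1$. Both first scores are symmetric. The proof of (2.1) now yields a polynomial $f$ of degree at most $n$ with

$$f(0)=f'(0)=0,\qquad|1-f(t)/t|\le b\ \text{ on }[1/M,1].$$

Hence $b\ge1/T_{n-1}\{(M+1)/(M-1)\}$. The $n$-th roots of both bounds have the stated limit. ∎

*Proof of Theorem 3.1.* We begin with the upper bound in (ii). Summing single-study estimators and applying Chebyshev's inequality gives

$$e_n(M,R)\le b_n(M,V)+2\sqrt{V/R}.$$

Since $L(R)\le2\sqrt{n\log R/M}=o(\log R)$, we may take $V=Re^{-2L(R)}$ and apply Theorem 2.3(ii).

For the lower bounds, apply the minimax theorem to the definition of $a=a(W)$. It gives a signed measure $\nu$ on $\mathcal I$ such that

$$\int v\,d|\nu|=1,\qquad\int v\,d\nu-W\sum_{k=2}^{n-2}|\Delta_k|=a,\qquad\Delta_k:=\int P_{k,n}\,d\nu.$$

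For $W=\infty$, this means that $\Delta_2=\dots=\Delta_{n-2}=0$ and $\int v\,d\nu=a$. By Carathéodory's theorem, $\nu$ can be taken finitely supported. In all cases, $\sum_{k=2}^{n-2}|\Delta_k|\le1/W$.

The $P_{k,n}$ are linearly independent. So there is a finitely supported signed measure $\nu'$ on $[1/3,2/3]$ with

$$\int P_{k,n}\,d\nu'=-(\Delta_k+\Delta_{n-k})\quad(k=0,1),\qquad\int P_{k,n}\,d\nu'=0\quad(k\ge2).$$

Fix $\Lambda>0$ and a finitely supported positive measure $\rho$ on $\mathcal I$. Define two priors, labelled $+$ and $-$, as follows. Draw studies of type (a) from a Poisson process in $t$ with intensity $\Lambda(\nu_\pm+\rho)$. Draw studies of type (b) with intensity $\Lambda\nu'_\pm$. Give the studies independent Haar matrices and list them in random order.

By Lemma A.2, the data consist of independent Poisson numbers of samples from $\mathsf B_0,\dots,\mathsf B_n$ and $\mathsf A_2,\dots,\mathsf A_{n-2}$. The Poisson means for the $\mathsf B_k$ agree under the two priors. Those for $\mathsf A_k$ differ by $\Lambda\Delta_k$.

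As $p\to\infty$, the target $\theta$ tends to the sum of $v$ over the studies of type (a). This sum has mean $\Lambda m_\pm$ and variance at most $\Lambda m_\pm/4$, where $m_\pm=\int v\,d(\nu_\pm+\rho)$. The effective number of studies is at least $\theta/\max_i\lambda_{1(i)}$, and hence at least $3\theta$ for large $p$. A guarantee for each collection is uniform in the rotations, so it passes to these priors by Fatou's lemma.

For (i), take $W=\infty$ and $\rho=0$. The two data laws coincide, while $m_\pm=(1\pm a)/2$ with $a=b_n^*(M)<1$. Let $\Lambda$ be large. An estimator with relative error $e<a$ would give a test between the priors with both error probabilities below $1/3$. This is impossible.

For (ii), let $\rho=(n+1)^{-1}\sum_k\delta_{t_k^*}$, and put

$$q=e^{-2n/M}(n+1)^{-2},\qquad\Lambda=40R,\qquad W=10\sqrt{\Lambda/q}.$$

By (A.1), the Poisson mean for each $\mathsf A_k$ is at least $\Lambda q$. The total variation distance between two products of Poisson laws is at most the Euclidean distance between the square roots of their means. The distance between the data laws is therefore at most $\sqrt{\Lambda/q}/W=1/10$.

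We have $\log(2nW)\sim\frac12\log R$. Lemma A.1 and the argument for (A.5) give

$$-\log a\le\{1+o(1)\}L(R)=o(\log R).$$

Thus $\Lambda a^2\to\infty$. Also, $1/8\le m_\pm\le5/4$ and $m_+-m_-\ge a$. With prior probability tending to one, $|\theta/\Lambda-m_\pm|\le a/10$ and the effective number is at least $R$.

An estimator with relative error at most $a/4$ would then give a test by comparing $\check\theta$ with $\Lambda(m_++m_-)/2$. Its two error probabilities would sum to at most $1/2+o(1)$, contradicting the total variation bound. Hence $e_n(M,R)\ge a/4$ eventually, which completes the proof. ∎
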